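# Optimal Bound on the Number of Separated Voronoi Cells in PCA with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The possible outlier sets of Principal Component Analysis (PCA) with outliers correspond to the cells of a Voronoi diagram on the $r$-dimensional subspaces. We ask how many cells can have an $\alpha$-gap, meaning that some subspace is at least $1+\alpha$ times farther from every outlier than from every inlier. Let $g=(1+\alpha)^2-1$. For $n$ points in unrestricted dimension and a fixed number $k$ of outliers, the maximum is $\Theta(n^{\min\{k,\lfloor r/g^2\rfloor\}})$ if $\alpha\le\sqrt2-1$, and is bounded independently of $n$ otherwise. Over all $k$ together, the exponent is $(1+o(1))\,r/(4\alpha^2)$ as $\alpha\to0$. The proofs give a deterministic exact algorithm for instances with an $\alpha$-gap, polynomial in $n$, $d$ and $k$ for fixed $r$ and $\alpha$. Under the Exponential Time Hypothesis, the order $1/\alpha^2$ of its exponent is optimal, even for $r=1$.

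## 1 Introduction

PCA fits a low-dimensional subspace to data by least squares, and a single bad point can ruin the fit. The problem **PCA with Outliers** therefore allows $k$ points to be discarded:

$$
\begin{aligned}
&\texttt{Input:}\quad n\text{ vectors }X\text{ in }\mathbb R^d,\text{ and integers }r,k\ge1\\
&\texttt{Output:}\quad \operatorname{argmin}_{S,L}\ \textstyle\sum_{x\in X\setminus S}\mathtt{dist}(x,L)^2\\
&\texttt{Subject to:}\quad S\subseteq X,\ |S|\le k,\ L\text{ a linear subspace},\ \dim L\le r.
\end{aligned}
$$

Hashemian, Arvenaghi and Ardeshir-Larijani [1] view this as a search through a higher-degree Voronoi diagram, in which subspaces are grouped by the points that are nearest to them. To avoid visiting every cell, they use the *$\alpha$-gap condition*: each outlier is at least $1+\alpha$ times farther from the optimal subspace than each inlier.

Under this condition only the cells that have a gap matter. We call them *separated*. How many separated cells can there be? Bounds for the whole diagram have an exponent that grows with $d$. We show that the separated cells have an exponent independent of $d$, and we determine it.

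**Our Results.** Put

$$
g=(1+\alpha)^2-1,\qquad b(t)=\begin{cases}\lfloor r/t^2\rfloor,&0<t\le1,\\ 0,&t>1.\end{cases}
$$

First, we show that the largest possible number of separated cells with $k\le n/2$ outliers lies between

$$
c\,n^{\tau}\quad\text{and}\quad C\,k^{O(r+r/g^2)}\,n^{\tau},\qquad \tau=\min\{k,b(g)\},
$$

where $c,C>0$ depend only on $r$ and $\alpha$ (Theorem 3). For $k\ge r$, the exponent of $n$ equals $r$ at $\alpha=\sqrt2-1$ and drops to $0$ immediately above that value.

Second, we count the separated cells for all $k$ together. The exponent is then $\frac r{g^2}(1+O(g^{2/3}))$ for $g\le1$, uniformly in $r$, and $\Theta(r)$ for $g\ge1$ (Theorem 2).

Third, both upper bounds come with deterministic enumeration algorithms. These solve every instance with an $\alpha$-gap exactly (Theorem 4). For $\alpha>\sqrt2-1$ the time is $Ck^{O(r)}\,\mathrm{poly}(n,d)$. For small $\alpha$, we show that the exponent of $n$ cannot be reduced to $o(1/\alpha^2)$ unless the Exponential Time Hypothesis (ETH) fails (Theorem 5).

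### 1.1 Related works

Simonov, Fomin, Golovach and Panolan [2] reduce the general problem to $n^{O(d^2)}$ instances of PCA, and rule out time $f(d)n^{o(d)}$ under ETH.

In [1], a bound of $n^{d+O(1)}$ is stated for the general problem. Under the gap condition, that paper samples $O(n^r\log(1/\delta)/C(d,r,\alpha))$ random subspaces. Its analysis assumes points drawn uniformly from a ball, and $C(d,r,\alpha)$ contains the factor $\alpha^{r(d-r)}$. Our bounds hold for all inputs and do not use the results of [1].

Dahiya, Fomin, Panolan and Simonov [3] studied the gap condition earlier and gave a randomized exact algorithm. As quoted in [1], with the dependence on $\alpha$ suppressed, its time is

$$
2^{O(r(\log k+\log\log n)(\log k+\log\log n+\log1/\delta))}\,\mathrm{poly}(n,d,1/\delta).
$$

This is superpolynomial when $k=n^{\Omega(1)}$, even for fixed $r$ and $\alpha$, whereas our algorithm is polynomial and deterministic. Our reduction also shows that $\alpha$ must enter the exponent of $n$ in any such bound, unless Clique has a randomized fixed-parameter algorithm.

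Several of our tools adapt known ideas.

- Describing a large-margin classifier by its mistakes goes back to the perceptron bound and sample compression [4, 5].
- Growing a subspace by adding badly fitted points is standard in shape fitting [6].
- Replacing a point by its projection and its residual length is used by Sohler and Woodruff [7].
- Peeling $k+1$ coresets to tolerate $k$ outliers is due to Agarwal, Har-Peled and Yu [8].

The constant $\sqrt2$ is familiar from farthest-neighbor queries at a *point* [9]. For subspace queries, Esfandiari et al. [10] give small streaming coresets with distortion $\sqrt r$ up to logarithmic factors. Lemma 6 below gives distortion $\sqrt2+\epsilon$, with a much larger size that depends only on $r$ and $\epsilon$.

We use two published results.

**Proposition 1** ([11]). *For all integers $m\ge s\ge1$ there are unit vectors $u_1,\dots,u_m\in\mathbb R^s$ with $\sum_ju_ju_j^T=\frac ms I$.*

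**Proposition 2** ([12]). *Unless ETH fails, there is no computable $\Phi$ for which a $k$-clique in an $h$-vertex graph can be detected in time $\Phi(k)h^{o(k)}$.*

## 2 Notation

The points of $X$ are ordered and may repeat. We write $P_V$ for the orthogonal projection onto a subspace $V$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r$ and $\alpha$, and $O(\cdot)$ hides absolute constants. Our algorithms count real arithmetic operations and, as in [2], treat ordinary PCA as a polynomial-time subroutine.

A *pair* $(L,\rho)$ consists of a subspace $L$ of dimension at most $r$ and a number $\rho>0$. Given a pair and a subspace $V$, put

$$
q(x)=\frac{\mathtt{dist}(x,L)^2}{\rho^2},\qquad q_V(x)=q(P_Vx)+\frac{\mathtt{dist}(x,V)^2}{\rho^2}.
$$

We regard $q_V$ as a prediction of $q$. It depends only on $\rho$ and the restriction of $q$ to $V$, and it is exact on $V$.

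## 3 Separated Voronoi cells

The cells of [1] record the order of the nearest points. PCA needs only the set of discarded points, so we merge the cells that discard the same set.

**Definition 1 (Separated cells).** The *cell* of $S\subseteq X$ consists of the subspaces from which every point of $S$ is at least as far as every point of $X\setminus S$. The set $S$ and its cell are *$\alpha$-separated* if some pair $(L,\rho)$, called a *witness*, satisfies

$$
q\le1\ \text{ on }X\setminus S,\qquad q\ge1+g\ \text{ on }S.
$$

The points of $S$ are the *outliers* and the others are the *inliers*.

Let $N(n)$ be the largest number of $\alpha$-separated subsets of $n$ points, over all dimensions. Let $N_k(n)$ be the same maximum for subsets of size $k$. Requiring $\dim L=r$ would not change these numbers, since one can add unused coordinates.

All our lower bounds on these numbers come from one construction. A *transversal* of several groups is a set with one point from each group.

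**Theorem 1.** *Let $m\ge1$, $\nu\ge2$ and $\lambda=\min\{1,r/m\}$. There are $m$ groups of $\nu$ points each such that:*

*(a) if $g\le\sqrt\lambda$, every transversal is $\alpha$-separated;*

*(b) if $g/(1+g)\le\sqrt\lambda$, the complement of every transversal is $\alpha$-separated.*

*Proof.* Take $u_1,\dots,u_m$ from Proposition 1 with $s=\min\{r,m\}$. For each $j$, let $y_{j,1},\dots,y_{j,\nu}$ be unit vectors with pairwise inner products $-1/(\nu-1)$. Use mutually orthogonal spaces for different $j$. For a large number $H$, group $j$ consists of the points $x_{j,i}=(Hu_j,y_{j,i})$.

Given a transversal $(i_1,\dots,i_m)$, set

$$
A=\mp\sqrt\lambda\sum_jy_{j,i_j}u_j^T,\qquad L=\{(Hv,Av):v\in\mathbb R^s\}.
$$

Then $A^TA=I$. Writing $w=y_{j,i}-Au_j$, we have

$$
\mathtt{dist}(x_{j,i},L)^2=\|w\|^2-\frac{\|A^Tw\|^2}{H^2+1},\qquad \|w\|^2=2\pm2\sqrt\lambda\,\langle y_{j,i},y_{j,i_j}\rangle .
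$$

The squared distance thus tends to $\|w\|^2$ from below as $H\to\infty$.

With the upper sign, the limit is $2(1+\sqrt\lambda)$ on the transversal and strictly less than $2$ elsewhere. Taking $\rho^2$ slightly below $2$, and then $H$ large, proves (a).

With the lower sign, the limit is $2(1-\sqrt\lambda)$ on the transversal and strictly greater than $2$ elsewhere. Taking $\rho^2=2/(1+g)$ and $H$ large proves (b). ∎

## 4 Enumeration Algorithm

To find a separated set, we maintain a subspace $V$ of bounded dimension, guess $q_V$ approximately, and add a mispredicted point to $V$. The first lemma limits how often the prediction can fail. It is the source of both the exponent $r/g^2$ and the threshold $g=1$.

**Lemma 1 (Prediction errors).** *Fix a pair and a subspace $U$. Then $q_V\le2q_U$ for every $V\supseteq U$.*

*Moreover, let $V_0=U$ and $V_i=V_{i-1}+\mathbb Rx_i$, where $q_U(x_i)\le B$ for all $i$ and $B>0$. Put $\delta_i=q(x_i)-q_{V_{i-1}}(x_i)$. For every $\theta>0$:*

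*(a) at most $b(\theta)$ indices have $\delta_i\ge\theta B$;*

*(b) at most $r(1+1/\theta)^2$ indices have $|\delta_i|\ge\theta B$.*

*Proof.* Scale so that $\rho=1$, and write $P=P_L$ and $Q=I-P$. Given $V\supseteq U$ and a vector $x$, put

$$
u=P_Ux,\quad z=P_Vx,\quad y=z-u,\quad t=\|x-z\|,\quad s=\big(\|Qu\|^2+\|y\|^2\big)^{1/2}.
$$

Then $q_U(x)=s^2+t^2$, and $q_V(x)=\|Qu+Qy\|^2+t^2\le2s^2+t^2$. This proves the first claim.

If $t=0$, then $q(x)=q_V(x)$. Otherwise write $x=z+te$, where $e$ is a unit vector orthogonal to $V$. Expanding $\|Q(z+te)\|^2$ gives

$$
q(x)-q_V(x)=-2t\langle Pz,e\rangle-t^2\|Pe\|^2. \tag{1}
$$

Let $E=P_{U^\perp}L$, which has dimension at most $r$, and let $\sigma=\|P_Ee\|$. Since $e\perp U$, every $\ell\in L$ satisfies

$$
|\langle\ell,e\rangle|=|\langle P_{U^\perp}\ell,e\rangle|\le\sigma\,\mathtt{dist}(\ell,U).
$$

Taking $\ell=Pe$ gives $\|Pe\|\le\sigma$. For $\ell=Pz$ we have

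$$
\mathtt{dist}(Pz,U)^2\le\|Pz-u\|^2=\|Py-Qu\|^2=\|Py\|^2+\|Qu\|^2\le s^2,
$$

so $|\langle Pz,e\rangle|\le\sigma s$. Substituting in (1) and using $2st\le s^2+t^2$, we obtain

$$
-(\sigma+\sigma^2)\,q_U(x)\ \le\ q(x)-q_V(x)\ \le\ \sigma\,q_U(x). \tag{2}
$$

Apply (2) at each index with $x_i\notin V_{i-1}$. The resulting vectors $e_i$ are orthonormal, and $E$ is the same for all of them. Hence $\sum_i\sigma_i^2\le r$ and $\sigma_i\le1$.

An index counted in (a) has $\sigma_i\ge\theta$. An index counted in (b) has $\sigma_i(1+\sigma_i)\ge\theta$, and hence $\sigma_i\ge\theta/(1+\theta)$. Both bounds follow. ∎

To use Lemma 1 we need a subspace $U$ for which $q_U$ is bounded. Column pivoting [13] provides a crude one.

The *pivots* of a finite set $Y$ are defined as follows. Start with $U_0=\{0\}$. While $Y\not\subseteq U_{j-1}$, choose a point $p_j\in Y$ at the greatest distance $h_j$ from $U_{j-1}$, and set $U_j=U_{j-1}+\mathbb Rp_j$. A *base* of $Y$ is a sequence of its first $r+1$ pivots, or of all its pivots if there are fewer. Put $B_0=2\cdot4^{r+1}$.

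**Lemma 2 (Pivots).**

*(a) For $x\in Y$ we have $P_{U_j}x=\sum_{i\le j}c_ip_i$ with $\sum_i|c_i|<2^j$.*

*(b) If a pair has $q\le1$ on a base of $Y$, and $U$ is the span of that base, then $q_U\le B_0$ on $Y$.*

*Proof.* Let $e_1,e_2,\dots$ be the Gram–Schmidt basis of the pivots. Every $x\in Y$ has $|\langle x,e_i\rangle|\le h_i=\langle p_i,e_i\rangle$. Taking the inner product of the expansion in (a) with $e_i$ gives $|c_i|\le1+\sum_{l>i}|c_l|$. Thus $|c_i|\le2^{j-i}$, which proves (a).

For (b), part (a) gives $q(P_Ux)\le4^{r+1}$. This suffices if $Y\subseteq U$. Otherwise $\dim U=r+1$, so $U$ contains a unit vector $v=\sum_jv_je_j$ orthogonal to $L$. From $|\langle v,p_j\rangle|\le\rho$ we get

$$
h_j|v_j|\le\rho+\sum_{i<j}h_i|v_i|,\qquad\text{and so}\qquad h_j|v_j|\le2^{j-1}\rho .
$$

The $h_j$ are nonincreasing and $\sum_j|v_j|\ge1$. Therefore $\mathtt{dist}(x,U)\le h_{r+1}\le2^{r+1}\rho$ for all $x\in Y$. ∎

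Once the prediction is bounded, guessing it costs only a constant factor. In particular, we never need to know $\rho$.

**Lemma 3 (Guessing the prediction).** *Given $Y\subseteq X$, a subspace $V$ and $B,\eta>0$, one can compute a list $\mathcal N(Y,V,B,\eta)$ of functions on $Y$ with the following property. For every pair with $q_V\le B$ on $Y$, some $f$ in the list is* accurate, *meaning that $|f-q_V|\le\eta$ on $Y$. The length of the list is bounded in terms of $\dim V$, $B$ and $\eta$ alone, and each entry takes polynomial time.*

*Proof.* The value $q_V(x)$ is a linear function of

$$
\phi(x)=\big(P_Vx\otimes P_Vx,\ \mathtt{dist}(x,V)^2\big),
$$

which lies in a space of dimension $D=(\dim V)^2+1$. Apply Lemma 2(a) to the set $\phi(Y)$. It gives at most $D$ points $p_i\in Y$ such that $\phi(x)=\sum_ic_i(x)\phi(p_i)$ and $\sum_i|c_i(x)|\le2^D$ for all $x\in Y$.

List the functions $\sum_ic_i(x)t_i$, where each $t_i$ is a multiple of $2^{-D}\eta$ in $[0,B]$. Rounding each $q_V(p_i)$ down to such a multiple gives an accurate function. ∎

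We can now describe the search. Its parameters are a set $Y\subseteq X$, a budget $k$, and numbers $B\ge1$ and $0<\eta\le g/4$. Put

$$
\theta=\frac{g-3\eta}{B},\qquad a=\lfloor r(1+1/\theta)^2\rfloor,\qquad M=\lfloor r(1+B/\eta)^2\rfloor .
$$

> **Algorithm 1: Explore$(V)$**
>
> For each $f\in\mathcal N(Y,V,2B,\eta)$:
>
> 1. If some $x\in Y$ has $1+2\eta<f(x)<1+g-2\eta$, call Explore$(V+\mathbb Rx)$ for the first such $x$ (a *forced step*) and go to the next $f$.
> 2. Output $R=\{x\in Y:f(x)\ge1+g-2\eta\}$.
> 3. Call Explore$(V+\mathbb Rx)$ for each $x$ among the first $k+1$ points of $R$ (a *false alarm*).
> 4. Call Explore$(V+\mathbb Rx)$ for each $x\in Y\setminus R$ (a *miss*).
>
> Skip any call that would give its branch more than $M$ steps, more than $a$ unforced steps, or more than $b(\theta)$ misses.

**Lemma 4.** *Suppose that $|S|\le k$ and that $S$ has a witness with $q_U\le B$ on $Y$. Then Explore$(U)$ outputs $S\cap Y$. On any input, the number of calls and outputs is at most*

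$$
C'\min\{k+1,n\}^{\,a-b(\theta)}\,n^{b(\theta)},
$$

*where $C'$ depends only on $r$, $\dim U$, $B$ and $\eta$.*

*Proof.* By Lemma 1, $q_V\le2B$ on $Y$ in every call, so an accurate $f$ is always available. We follow one branch, using an accurate $f$ each time. Unless $S\cap Y$ is output, one of three cases holds.

- The step is forced. Then $1+\eta<q_V(x)<1+g-\eta$. Since $q(x)\notin(1,1+g)$, we have $|q(x)-q_V(x)|>\eta$.
- $R$ contains an inlier. Since $|S|\le k$, some inlier $x$ is among its first $k+1$ points. This false alarm has $q(x)-q_V(x)\le-(g-3\eta)=-\theta B$.
- $Y\setminus R$ contains an outlier $x$. Then $f(x)\le1+2\eta$, so this miss has $q(x)-q_V(x)\ge\theta B$.

Extend the branch accordingly. Since $\theta B\ge\eta$, Lemma 1 shows that the extended branch respects all three limits, so the call is not skipped. The branch has at most $M$ steps, and must therefore end by outputting $S\cap Y$.

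For the count, the depth and the lengths of the lists $\mathcal N$ are bounded by constants. A forced step has one choice of point, a false alarm has at most $\min\{k+1,n\}$, and a miss has at most $n$. The limits on each branch now give the stated bound. ∎

The exponents in Lemma 4 approach those of Theorem 1 when $B$ is close to $1$. We give two ways to reach such a $B$. The first is to guess a few inliers. It begins with a standard maximal-volume argument (compare [14]).

**Lemma 5.** *Let $q\le1$ on a finite set $J$, let $T_0\subseteq J$, and let $0<\epsilon\le1$. There is a set $T$ with $T_0\subseteq T\subseteq J$ and $|T|\le|T_0|+O(r/\epsilon^2)$ such that $q_{\operatorname{span}T}\le1+\epsilon$ on $J$.*

*Proof.* We first find at most $2r$ points of $J$ whose span is within $2\rho$ of every point of $J$. This is trivial if $\dim\operatorname{span}J\le2r$. Otherwise choose $2r$ points that span a parallelepiped of maximal volume.

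Let $x\in J$ be at distance $h>0$ from their span, and let $G$ be the Gram matrix of these points together with $x$. By maximality, each of the $2r+1$ points is at distance at least $h$ from the span of the others. Hence $\operatorname{tr}G^{-1}\le(2r+1)/h^2$.

All these points are within $\rho$ of $L$. By the optimality of PCA, the $r+1$ smallest eigenvalues of $G$ therefore sum to at most $(2r+1)\rho^2$. Cauchy–Schwarz gives $(r+1)^2\le(2r+1)^2\rho^2/h^2$, so $h\le2\rho$.

Let $U$ be the span of the chosen points and $T_0$. For $x\in J$ we have $\mathtt{dist}(x,U)\le2\rho$ and $\mathtt{dist}(P_Ux,L)\le3\rho$, so $q_U(x)\le13$. Starting from $V=U$, add a point $x\in J$ with $q_V(x)>1+\epsilon$ as long as one exists. By Lemma 1(b), this stops after at most $r(1+13/\epsilon)^2$ steps. ∎

**Theorem 2.** *For all $n,r\ge1$ and $\alpha>0$,*

$$
c\,n^{\lfloor r(1+1/g)^2\rfloor}\ \le\ N(n)\ \le\ C\,n^{\,r/g^2+O(r+r/g^{4/3})}.
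$$

*A list containing all $\alpha$-separated sets can be computed in time at most $\mathrm{poly}(n,d)$ times the upper bound.*

*Proof.* For the lower bound, let $m=\lfloor r(1+1/g)^2\rfloor$. We may assume $n\ge2m$ by adjusting $c$. Apply Theorem 1(b) with $\nu=\lfloor n/m\rfloor$ and pad with zero vectors.

For the upper bound, put $\epsilon=\min\{g,1\}^{2/3}$ and $\eta=\epsilon\min\{g,1\}/4$. Fix a separated set $S$ and a witness, and let $J=X\setminus S$. We try all possibilities for the following guesses.

1. Guess a base $T_0$ of $J$. Let $X(T_0)$ consist of the points $x\in X$ with $\mathtt{dist}(x,U_{j-1})\le h_j$ for all $j\le|T_0|$. If $|T_0|\le r$, also require $x\in\operatorname{span}T_0$. Then $J\subseteq X(T_0)$, and $T_0$ is a base of $X(T_0)$.
2. Guess the set $T$ of Lemma 5 and put $U=\operatorname{span}T$. By Lemmas 2(b) and 1, $q_U\le2B_0$ on $X(T_0)$.
3. Guess an accurate $f\in\mathcal N(X(T_0),U,2B_0,\eta)$. Put $Y=\{x\in X(T_0):f(x)\le1+\epsilon+\eta\}$. Then $J\subseteq Y$, and $q_U\le1+2\epsilon$ on $Y$.

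Run Explore$(U)$ with $B=1+2\epsilon$ and $k=n$, and add $X\setminus Y$ to each output. By Lemma 4, one of the results is $S$.

There are at most $Cn^{O(r/\epsilon^2)}$ guesses, and each gives at most $Cn^a$ outputs. Here $1/\theta=(1+O(\epsilon))/g$. For $g\le1$ the total exponent is therefore

$$
O(r/\epsilon^2)+\frac r{g^2}\big(1+O(\epsilon)\big)=\frac r{g^2}+O(r/g^{4/3}).
$$

For $g\ge1$ it is $O(r)$. ∎

Each guessed inlier costs a factor of $n$, which is too much for an exact exponent. The second way to make $B$ close to $1$ uses a small set that serves all witnesses at once.

**Lemma 6 (Coreset).** *For every $\eta>0$ there is a number $F=F(r,\eta)$ with the following property. From any $Y\subseteq X$ one can compute, in time $F\cdot\mathrm{poly}(n,d)$, a subset $K(Y)$ of size at most $F$. For every pair with $q\le1$ on $K(Y)$, some $T\subseteq K(Y)$ satisfies $q_{\operatorname{span}T}\le1+3\eta$ on $Y$.*

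*Proof.* We may assume that $Y$ is nonempty. Build a tree whose root is a base of $Y$. A node $T$ has one child $T\cup\{x_f\}$ for each $f\in\mathcal N(Y,\operatorname{span}T,2B_0,\eta)$, where $x_f$ maximizes $f$ on $Y$. Stop at depth $M_0=\lfloor r(1+B_0/\eta)^2\rfloor+1$. The size of the tree is bounded in terms of $r$ and $\eta$. Let $K(Y)$ be the union of its nodes.

Suppose $q\le1$ on $K(Y)$. By Lemma 2(b), the span $U$ of the root has $q_U\le B_0$ on $Y$. By Lemma 1, the span $V$ of any node has $q_V\le2B_0$ on $Y$. We can therefore descend the tree using an accurate $f$ at every node.

If $\max_Yq_V>1+3\eta$ at the current internal node, then $q_V(x_f)>1+\eta\ge q(x_f)+\eta$. By Lemma 1(b), this cannot happen $M_0$ times in a row. So some node on the path is the required $T$. ∎

Since $q=q_{\mathbb R^d}\le2q_{\operatorname{span}T}$, the set $K(Y)$ determines the largest distance from a point of $Y$ to any $r$-dimensional subspace within a factor $\sqrt{2(1+3\eta)}$. We now prove the main result.

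**Theorem 3.** *Let $1\le k\le n/2$ and $\tau=\min\{k,b(g)\}$. Then*

$$
c\,n^{\tau}\ \le\ N_k(n)\ \le\ C\,k^{O(r+r/g^2)}\,n^{\tau}.
$$

*The upper bound holds for all $1\le k\le n$. A list containing all $\alpha$-separated sets of size $k$ can be computed in time at most $\mathrm{poly}(n,d)$ times that bound.*

*Proof.* The lower bound is trivial if $\tau=0$. Otherwise $g^2\le\min\{1,r/\tau\}$, so Theorem 1(a) applies with $m=\tau$ and $\nu=\lfloor(n-k)/\tau\rfloor+1\ge2$. Add $k-\tau$ copies of a long vector in a new orthogonal direction, and then zero vectors until there are $n$ points. Each transversal, together with the long vectors, is a separated set of size $k$. There are $\nu^\tau\ge(n/2\tau)^\tau$ such sets, and $\tau\le r/g^2$.

For the upper bound we may assume $k\ge b(g)$, since otherwise we list all $\binom nk$ sets. The function $b$ is constant on a small interval $(g-\epsilon,g]$. We can therefore choose $\eta\le g/4$, depending only on $r$ and $\alpha$, so that

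$$
\theta=\frac{g-3\eta}{1+3\eta}\quad\text{satisfies}\quad\theta\ge g/2\quad\text{and}\quad b(\theta)=b(g).
$$

Set $Y_0=X$ and $Y_{j+1}=Y_j\setminus K(Y_j)$. Fix a separated set $S$ of size $k$ and a witness. The $k+1$ sets $K(Y_0),\dots,K(Y_k)$ are disjoint, so some $K(Y_j)$ contains no outlier. By Lemma 6, a subset $T$ of it spans a subspace $U$ with $q_U\le1+3\eta$ on $Y_j$. Guess $j$ and $T$, which gives at most $(k+1)2^F$ possibilities.

We recover $S$ in two parts.

- Run Explore$(U)$ on $Y_j$ with $B=1+3\eta$. By Lemma 4, it lists $S\cap Y_j$ among at most $C(k+1)^an^{b(g)}$ sets, where $a\le r(1+2/g)^2$.
- The set $S\setminus Y_j$ is a separated subset of $X\setminus Y_j$, which has at most $kF$ points. Theorem 2 lists it among at most $Ck^{O(r+r/g^2)}$ sets.

Taking all unions of one set from each list proves the theorem. ∎

Above the threshold, the factor $k^{O(r)}$ has the right form. For $r\le k\le n/2$, Theorem 1(b) with $m=r$, $\nu=\lfloor k/r\rfloor+1$ and the same kind of padding gives $N_k(n)\ge(k/r)^r$ for every $\alpha$.

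The growth in $n$ below the threshold requires unbounded dimension.

**Corollary 1.** *In $\mathbb R^d$ with $d\ge r$, there are at most $C(d,\alpha)\,k^{r+1}$ separated sets of size at most $k$, regardless of $n$.*

*Proof.* Each pivot of the inliers can be chosen among the $k+1$ points of $X$ farthest from the current span, with ties broken by the order of $X$. This leaves at most $(k+2)^{r+1}$ bases $T_0$. On the set $X(T_0)$ from the proof of Theorem 2 we have $q=q_{\mathbb R^d}\le2B_0$. An accurate function in $\mathcal N(X(T_0),\mathbb R^d,2B_0,g/3)$ then determines the inliers. ∎

## 5 Optimal PCA with Outliers

We say that an instance *has an $\alpha$-gap* if some optimal solution $(S,L)$ with $|S|=k$ has a witness of the form $(L,\rho)$.

**Theorem 4.** *Given $\alpha$, every instance with an $\alpha$-gap can be solved exactly and deterministically in time*

$$
C\cdot\min\Big\{k^{O(r+r/g^2)}\,n^{b(g)},\ \ n^{\,r/g^2+O(r+r/g^{4/3})}\Big\}\cdot\mathrm{poly}(n,d).
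$$

*For $\alpha>\sqrt2-1$ this is at most $Ck^{O(r)}\,\mathrm{poly}(n,d)$.*

*Proof.* Compute the list of Theorem 3 or Theorem 2. For each listed set of size $k$, run PCA on its complement, and return the best result. Every candidate is feasible, and an optimal set is on the list. ∎

A large number of separated cells does not by itself make the optimal one hard to find. The next theorem shows that it is hard. The reduction adds many very short vectors, which are never discarded but let us prescribe the second moment matrix of the data.

**Theorem 5.** *Unless ETH fails, there is no computable $\Phi$ and no algorithm that finds an optimal outlier set of every instance with $r=1$ and an $\alpha$-gap in time $\Phi(k,\alpha)\,Z^{o(1/\alpha^2)}$, where $Z$ is the bit size of the input.*

*Proof.* We reduce from detecting a $k$-clique in a graph with $h>k\ge6$ vertices.

*Construction.* Use one coordinate for each edge, and $h^2-\deg v$ private coordinates for each vertex $v$. Let $y_v$ equal $1/h$ on the edges at $v$ and on its private coordinates, and $0$ elsewhere. Then $\|y_v\|=1$. For $u\ne v$, the product $\langle y_u,y_v\rangle$ is $h^{-2}$ if $u$ and $v$ are adjacent, and $0$ otherwise. With one more coordinate vector $e_0$, the *vertex points* are $x_v=e_0+y_v$.

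The matrix $W=ke_0e_0^T-\sum_vx_vx_v^T$ has entries in $h^{-2}\mathbb Z$. For each $i<j$, add $h^2|W_{ij}|$ copies of $(e_i+\operatorname{sgn}(W_{ij})e_j)/h$. The second moment matrix of the data is now diagonal, with entries in $h^{-2}\mathbb Z$. Add copies of the vectors $e_i/h$ until

$$
\sum_{x\in X}xx^T=\Lambda I+ke_0e_0^T
$$

for some number $\Lambda$. The instance has size $h^{O(1)}$, and every added point has norm less than $1/2$.

*Optimal solutions.* Two vertex points within distance $1/2$ of one line would have $|\langle x_u,x_v\rangle|\ge7/4-1/4$, which is false. So every line is farther than $1/2$ from at least $k$ vertex points. An optimal set $S$ therefore consists of $k$ vertex points.

For such an $S$, put $s=\sum_{v\in S}y_v$ and $\omega=\|s\|^2/k$. The second moment matrix of the inliers is $\Lambda I+D_S$, where

$$
D_S=-e_0s^T-se_0^T-\sum_{v\in S}y_vy_v^T .
$$

Its trace does not depend on $S$, so the optimal sets are those that maximize the top eigenvalue of $D_S$. For $\ell=te_0-w$ with $w\perp e_0$, Cauchy–Schwarz gives

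$$
\ell^TD_S\ell=2t\langle s,w\rangle-\sum_{v\in S}\langle y_v,w\rangle^2\ \le\ 2t\langle s,w\rangle-\frac{\langle s,w\rangle^2}{k}. \tag{3}
$$

The quadratic form on the right has top eigenvalue $\mu>0$ determined by $\mu(\mu+\omega)=k\omega$. Its top eigenvector is $\ell_S=e_0-\gamma s$, where $\gamma=1/(\mu+\omega)$. Since $\omega=\mu^2/(k-\mu)$, the value $\mu$ is strictly increasing in $\omega$.

We have $\omega\le1+(k-1)/h^2$, with equality exactly when $S$ is a clique. For a clique, $\langle y_v,s\rangle=\omega$ for all $v\in S$, so (3) is tight at $\ell_S$. Hence, if a $k$-clique exists, the optimal sets are exactly the $k$-cliques, and $L=\mathbb R\ell_S$ is an optimal line for the clique $S$.

*The gap.* Let $S$ be a clique and put $t_v=\langle y_v,s\rangle$. Then $t_v=\omega\in[1,3/2]$ for $v\in S$, and $t_v\in[0,1/2]$ otherwise. We have

$$
\sqrt{k\omega}\le\mu+\omega\le\sqrt{k\omega}+\omega\qquad\text{and}\qquad\omega\le\tfrac12\sqrt{k\omega},
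$$

so $\gamma\omega\le1/2$ and $\gamma\ge1/(2\sqrt k)$. Also $\|\ell_S\|^2=1+\mu/(\mu+\omega)\in[1,2]$. Thus

$$
\mathtt{dist}(x_v,L)^2=2-\frac{(1-\gamma t_v)^2}{\|\ell_S\|^2}\in[1,2].
$$

For $u\in S$ and $v\notin S$,

$$
\mathtt{dist}(x_u,L)^2-\mathtt{dist}(x_v,L)^2=\frac{\gamma(\omega-t_v)(2-\gamma\omega-\gamma t_v)}{\|\ell_S\|^2}\ge\frac\gamma4\ge\frac1{8\sqrt k}.
$$

The added points are closer to $L$ than all vertex points. So the squared distance of every outlier is at least $1+1/(16\sqrt k)$ times that of every inlier. The instance therefore has an $\alpha$-gap for $\alpha=1/(40\lceil\sqrt k\,\rceil)$.

Now run the supposed algorithm for its allowed time, and accept only if it returns a $k$-clique. If a clique exists, the gap condition holds and we accept. If none exists, we reject whatever the algorithm does. Since $1/\alpha^2=O(k)$, this contradicts Proposition 2. ∎

## 6 Conclusion

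For a fixed number of outliers, we determined the largest number of separated Voronoi cells up to a constant factor, for every rank and every gap. The count grows with $n$ exactly when $1+\alpha\le\sqrt2$. Enumerating these cells solves PCA with outliers under the gap condition, with no assumption on the dimension or the distribution of the data. The constants $C$ are very large, so the algorithms are of theoretical interest.

Two questions remain. When $k$ is unrestricted, Theorem 2 gives the leading term of the exponent as $\alpha\to0$, but not its exact value for a given $\alpha$. Also, Theorem 5 matches the order of the algorithm's exponent for $r=1$. We do not know whether finding the optimal cell requires an exponent of order $r/\alpha^2$ when both parameters vary, as listing all separated cells does.

## References

1. S. Hashemian, M. S. Arvenaghi, E. Ardeshir-Larijani. Optimal bound for PCA with outliers using higher-degree Voronoi diagrams. arXiv:2408.06867.
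2. K. Simonov, F. Fomin, P. Golovach, F. Panolan. Refined complexity of PCA with outliers. ICML 2019.
3. Y. Dahiya, F. Fomin, F. Panolan, K. Simonov. Fixed-parameter and approximation algorithms for PCA with outliers. ICML 2021.
4. A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
5. N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
6. S. Har-Peled, K. Varadarajan. High-dimensional shape fitting in linear time. *Discrete Comput. Geom.* 32, 2004.
7. C. Sohler, D. Woodruff. Strong coresets for $k$-median and subspace approximation: goodbye dimension. FOCS 2018.
8. P. Agarwal, S. Har-Peled, H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.* 39, 2008.
9. P. Agarwal, R. Sharathkumar. Streaming algorithms for extent problems in high dimensions. *Algorithmica* 72, 2015.
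10. H. Esfandiari, P. Kacham, V. Mirrokni, D. Woodruff, P. Zhong. High-dimensional geometric streaming for nearly low rank data. arXiv:2406.02910.
11. J. Benedetto, M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.* 18, 2003.
12. J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72, 2006.
13. P. Businger, G. Golub. Linear least squares solutions by Householder transformations. *Numer. Math.* 7, 1965.
14. S. Goreinov, E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280, 2001.
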